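# The Sharp Stepsize Exponent 3/2 for the Proximal Subgradient Method with the Rank Function, and a Prox-regular Example without Stationary Cluster Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kume and Yamada established a stationarity guarantee for proximal variable smoothing when the cost is the sum of a lower regular function and a prox-regular function with outer semicontinuous subdifferential, such as the rank function. They asked whether proximal subgradient methods admit guarantees in this setting. We study this question for stepsizes $\gamma_n\searrow0$ such that $1/\gamma_n$ has bounded increments. For the rank function on matrices of sufficiently large size, all bounded runs with all convex Lipschitz losses have only Fréchet stationary cluster points if and only if $\sum_n\gamma_n^{3/2}<\infty$. Hence square summability is insufficient even for convex losses, and $\gamma_n=n^{-\alpha}$ with $0<\alpha\le1$ is safe exactly when $\alpha>2/3$. For each of the safe stepsize sequences, we also construct a problem on $\mathbb R^6$ that satisfies the assumptions of Kume and Yamada and has a bounded run with no stationary cluster point.

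**Keywords:** proximal subgradient method, rank function, hard thresholding, prox-regularity, stepsize, counterexample

**MSC Classification:** 49J52, 65K10, 90C26

## 1 Introduction

Subgradient methods are usually run with stepsizes fixed in advance, so their reliability depends on which stepsize sequences are safe for a given class of problems. We consider the minimization of $J=F+\phi$ over a Euclidean space $\mathcal X$ by the *proximal subgradient method*
$$x_{n+1}\in\operatorname{prox}_{\gamma_n\phi}(x_n-\gamma_nv_n),\qquad v_n\in\partial_{\rm L}F(x_n).\tag{1}$$
A sequence satisfying (1) is called a *run*. Kume and Yamada [8] studied the following class, which we state for real-valued $F$.

**Assumption 1.1** (Problem class). The function $J$ is bounded below, and:

- (a) $F:\mathcal X\to\mathbb R$ is locally Lipschitz continuous and lower regular;
- (b) $\phi$ is proper, lower semicontinuous, prox-bounded, and prox-regular at every point of $\operatorname{dom}\phi$;
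- (c) $\partial_{\rm L}\phi$ is outer semicontinuous at every point of $\operatorname{dom}\phi$.

This class allows discontinuous $\phi$, notably the $\ell_0$-pseudonorm and the rank function [8, Exm. 3.9]. If $F$ has a smoothing function, every bounded sequence generated by proximal variable smoothing has a Fréchet stationary cluster point [8, Thm. 5.3]. Whether stationarity guarantees can be obtained for (1) under prox-regularity and lower regularity is left open in [8, Sect. 6].

Existing analyses suggest the condition $\sum\gamma_n^2<\infty=\sum\gamma_n$. For weakly convex problems [4], also over proximally smooth sets [6], a Moreau envelope decreases up to an error $O(\gamma_n^2)$ per step. Another approach shows that all cluster points are stationary under a chain rule and a Sard-type condition, both valid for locally Lipschitz semialgebraic costs [5].

On the negative side, Daniilidis and Drusvyatskiy [3] found a Lipschitz function with a bounded subgradient sequence having no critical cluster point. Path differentiability excludes this [2], but Ríos-Zertuche [10] showed that it still allows some noncritical cluster points. Both examples take subgradients of a specially built nonconvex function. In our examples $F$ is convex, and in the main one $\phi$ is the rank function.

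**Assumption 1.2** (Stepsizes). We have $\gamma_n>0$, $\gamma_n\searrow0$, and $\Lambda:=\sup_n(\gamma_{n+1}^{-1}-\gamma_n^{-1})<\infty$.

This implies $\sum\gamma_n=\infty$, and it holds for $\gamma_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha\le1$. Under Assumption 1.2, our results are as follows.

1. Let $\phi=\operatorname{rank}$, and let $F$ be weakly convex on every ball. If $\sum\gamma_n^{3/2}<\infty$, every bounded run has convergent values and only Fréchet stationary cluster points (Theorem 3.1). No Sard-type condition is needed.
2. If $\sum\gamma_n^{3/2}=\infty$, both conclusions fail for $\phi=\operatorname{rank}$ and some convex, coercive, Lipschitz $F$. The matrix size is an absolute constant (Theorem 4.1).
3. If $\sum\gamma_n^{3/2}<\infty$, some problem on $\mathbb R^6$ satisfying Assumption 1.1 has a bounded run with no stationary cluster point. Its loss is the maximum of two linear functions (Theorem 5.1).

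Thus no stepsize sequence in Assumption 1.2 makes all cluster points stationary throughout the class of [8]. For $\gamma_n=1/n$, even the existence of one stationary cluster point fails.

Each example depends on the stepsizes and uses a particular initial point. However, $F$ is affine near every iterate and every proximal step is single-valued, so no selection rule in (1) avoids the failure.

Section 2 collects the tools. Sections 3, 4 and 5 prove the three results, and Section 6 lists remaining questions.

**Notation.** Matrices carry the Frobenius inner product and norm. The Fréchet and limiting subdifferentials [11] are $\partial_{\rm F}$ and $\partial_{\rm L}$. We put $c(s):=(\cos s,\sin s)$ and $\tau_n:=\sum_{l<n}\gamma_l$, and call $\tau_n$ the *time* of the index $n$. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the stepsize sequence, and $A\asymp B$ means $A\lesssim B\lesssim A$.

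## 2 Preliminaries

If $F$ and $\phi$ satisfy Assumption 1.1 (a) and (b), then $\partial_{\rm F}J=\partial_{\rm L}J=\partial_{\rm L}F+\partial_{\rm L}\phi$ [8, Sect. 2]. We call $x$ *stationary* if this set contains $0$ at $x$.

**Fact 2.1** (Rank function). Let $\mathcal N(X):=\{W\mid X^{\sf T}W=0,\ WX^{\sf T}=0\}$.

- (a) We have $\partial_{\rm L}\operatorname{rank}(X)=\mathcal N(X)$ [9], and the rank function satisfies Assumption 1.1 (b) and (c) [8, Exm. 3.9].
- (b) If $X\in\operatorname{prox}_{\gamma\operatorname{rank}}(U)$, then $U-X\in\mathcal N(X)$, and all nonzero singular values of $X$ are at least $\sqrt{2\gamma}$.
- (c) If all nonzero singular values of $X$ exceed $\sqrt{2\gamma}$, $W\in\mathcal N(X)$, and $\|W\|<\sqrt{2\gamma}$, then $\operatorname{prox}_{\gamma\operatorname{rank}}(X+W)=\{X\}$.

Parts (b) and (c) hold because, by the Eckart–Young theorem, the proximity operator thresholds singular values at $\sqrt{2\gamma}$.

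**Fact 2.2** (A case of Assouad's embedding theorem [1]). There exist $k\in\mathbb N$, $C\ge1$ and $\Gamma:\mathbb R\to\mathbb R^k$ such that, for all $s,s'$,
$$C^{-1}|s-s'|\le\|\Gamma(s)-\Gamma(s')\|^2\le C|s-s'|.$$

We apply $\Gamma$ to vectors coordinatewise. In each fixed dimension this gives $\|\Gamma(p)-\Gamma(p')\|^2\asymp\|p-p'\|$.

Call a positive $C^2$ function $b$ on a half-line *moderate* if $|\dot b|+|\ddot b|\lesssim b$. Products and real powers of moderate functions are moderate. On an interval of length $\Delta$, a moderate function changes by a factor $e^{O(\Delta)}$.

**Lemma 2.3** (Stepsizes as a function of time). Under Assumption 1.2,
$$|\log\gamma_m-\log\gamma_n|\le\Lambda|\tau_m-\tau_n|.$$
Moreover, there is a moderate nonincreasing $g$ on $[0,\infty)$ with $\gamma_n\le g\lesssim\gamma_n$ on $[\tau_n,\tau_{n+1}]$. In particular, for $p>0$, $\int g^p<\infty$ if and only if $\sum\gamma_n^{1+p}<\infty$.

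*Proof.* The first assertion follows from $1\le\gamma_n/\gamma_{n+1}\le1+\Lambda\gamma_n$. Interpolate the points $(\tau_n,\log\gamma_n)$ linearly and mollify. The result is nonincreasing, has bounded first and second derivatives, and is within a constant of the interpolant. A suitable multiple of its exponential is $g$. ∎

## 3 Stationarity for the rank function when $\sum\gamma_n^{3/2}<\infty$

**Theorem 3.1** (Sufficiency). Let $\phi=\operatorname{rank}$, and let $F:\mathbb R^{d_1\times d_2}\to\mathbb R$ be weakly convex on every ball. Let $(\gamma_n)$ be positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^{3/2}<\infty$. Then, for every bounded run $(X_n)$, the values $J(X_n)$ converge and every cluster point is stationary.

We adapt the Moreau envelope argument of [4, 6]. The curvature of the fixed-rank manifold at the iterates can be of order $\gamma_n^{-1/2}$, so we let the envelope parameter shrink like $\sqrt{\gamma_n}$. The following standard estimate quantifies this curvature.

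**Lemma 3.2** (Curvature). Let $X$ have rank $r\ge1$ and least nonzero singular value $\sigma$. If $W\in\mathcal N(X)$ and $\operatorname{rank}P\le r$, then
$$|\langle W,P-X\rangle|\le2\sigma^{-1}\|W\|\,\|P-X\|^2.$$

*Proof.* If $\|P-X\|\ge\sigma/2$, apply the Cauchy–Schwarz inequality. Otherwise, write all matrices in blocks with respect to singular bases of $X$. The $r\times r$ block $P_{11}$ has an inverse of operator norm at most $2/\sigma$, and $\operatorname{rank}P\le r$ forces $P_{22}=P_{21}P_{11}^{-1}P_{12}$. The bound follows from $\langle W,P-X\rangle=\langle W_{22},P_{22}\rangle$. ∎

*Proof of Theorem 3.1.* Let $B$ be a closed ball containing all points within distance $1$ of the iterates. Let $L>0$ be a Lipschitz constant of $F$ on $B$, and put $D_n:=X_{n+1}-X_n$. Comparing $X_{n+1}$ with $X_n$ in the proximal problem gives
$$\operatorname{rank}X_{n+1}+\langle V_n,D_n\rangle+\frac{\|D_n\|^2}{2\gamma_n}\le\operatorname{rank}X_n,$$
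where $V_n$ is the chosen subgradient. Thus the rank increases by at most $L^2\gamma_n/2$ per step, so it is eventually a constant $r$. From then on, $\|D_n\|\le2L\gamma_n$. We consider only such $n$, and we assume $r\ge1$ because $0$ is stationary.

Put $\mathcal C:=\{P\in B\mid\operatorname{rank}P\le r\}$ and $W_n:=-D_n/\gamma_n-V_n$. Then $W_n\in\mathcal N(X_{n+1})$ and $\|W_n\|\le3L$. For $P\in\mathcal C$ and $R:=\|P-X_n\|$,
$$\|X_{n+1}-P\|^2=R^2+2\gamma_n\langle V_n+W_n,P-X_n\rangle+\|D_n\|^2.$$
Bound the term with $V_n$ by weak convexity. For the term with $W_n$, apply Lemma 3.2 at $X_{n+1}$ to both $P$ and $X_n$, using Fact 2.1 (b). With a constant $C$ independent of $n$ and $P$, we obtain
$$\|X_{n+1}-P\|^2\le R^2+2\gamma_n\bigl(F(P)-F(X_n)+C\gamma_n^{-1/2}R^2\bigr)+C\gamma_n^2.\tag{2}$$

For $X\in\mathcal C$, define
$$E_\lambda(X):=\min_{P\in\mathcal C}\Bigl\{F(P)+\frac{\|P-X\|^2}{2\lambda}\Bigr\}.$$
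Then $0\le F(X)-E_\lambda(X)\le L^2\lambda/2$, and every minimizer satisfies $\|P-X\|\le2L\lambda$. Using the first bound for $\lambda'\le\lambda/2$ and the second for $\lambda'\ge\lambda/2$, we get
$$E_{\lambda'}(X)-E_\lambda(X)\le4L^2(\lambda-\lambda')\qquad(0<\lambda'\le\lambda).$$
Set $\lambda_n:=\sqrt{\gamma_n}/(2C)$, and let $P$ in (2) attain $E_{\lambda_n}(X_n)$. Then
$$E_{\lambda_{n+1}}(X_{n+1})\le E_{\lambda_n}(X_n)-\gamma_n\frac{F(X_n)-E_{\lambda_n}(X_n)}{\lambda_n}+C^2\gamma_n^{3/2}+4L^2(\lambda_n-\lambda_{n+1}).$$
The last two terms are summable. Hence $E_{\lambda_n}(X_n)$ converges, so does $J(X_n)$, and
$$\sum_n\gamma_n\frac{F(X_n)-E_{\lambda_n}(X_n)}{\lambda_n}<\infty.\tag{3}$$

Suppose that a cluster point $\bar X$ is not stationary. The mappings $\partial_{\rm L}F$ and $\mathcal N$ have closed graphs, and the former is locally bounded. Hence there are $\epsilon>0$ and $\delta\in(0,1/2)$ with $\operatorname{dist}(0,\partial_{\rm L}J(P))\ge\epsilon$ whenever $\|P-\bar X\|\le2\delta$.

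Let $X\in\mathcal C$ satisfy $\|X-\bar X\|\le\delta$, let $\lambda\le\delta/L$, and let $P$ attain $E_{\lambda/2}(X)$. Then $\|P-\bar X\|\le2\delta$. Every matrix near $P$ has rank at least $\operatorname{rank}P$, and those of equal rank belong to $\mathcal C$. Thus $P$ is a local minimizer of $J+\|\cdot-X\|^2/\lambda$, which gives $\|P-X\|\ge\epsilon\lambda/2$. Consequently,
$$E_\lambda(X)\le F(P)+\frac{\|P-X\|^2}{2\lambda}\le F(X)-\frac{\|P-X\|^2}{2\lambda}\le F(X)-\frac{\epsilon^2\lambda}{8}.$$
By (3), the sum of $\gamma_n$ over the indices with $\|X_n-\bar X\|\le\delta$ is finite. Since $\|D_n\|\le2L\gamma_n$, the run never leaves this ball after a sufficiently late visit within distance $\delta/2$ of $\bar X$. This contradicts $\sum\gamma_n=\infty$. ∎

## 4 A convex counterexample when $\sum\gamma_n^{3/2}=\infty$

**Theorem 4.1** (Necessity). Let $d_1,d_2\ge7k+8$, with $k$ from Fact 2.2, and let $\phi=\operatorname{rank}$. Let $(\gamma_n)$ satisfy Assumption 1.2 and $\sum\gamma_n^{3/2}=\infty$. Then there are a convex, coercive, Lipschitz function $F:\mathbb R^{d_1\times d_2}\to\mathbb R$ and a bounded run $(X_n)$ such that:

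- (a) $F$ is affine near each $X_n$, and each proximal step is single-valued;
- (b) $J(X_n)$ does not converge;
- (c) the cluster set contains an arc of nonstationary points.

We prescribe points $X_n$, gradients $V_n$ and values $f_n$, and define $F$ as a supremum of affine functions, as in convex interpolation [13]. The iterates are block diagonal, with three components.

- The first component follows a slowly changing linear loss on a circle, and repeatedly falls from an unstable equilibrium.
- The second component records the slow change in two rank-one blocks. Their curvature makes the changing loss consistent with a single convex function.
- The third component is a scalar oscillation. It restores the function value spent by the other two.

The pattern of a slow ascent along a fractal set followed by a fast descent is that of [10], which builds on Whitney's example [14]. The new ingredient is a block whose singular value stays at the scale $\sqrt{\gamma_n}$ of the threshold.

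### 4.1 The three components

Fix $n_*$ with $g(\tau_{n_*})\le1/4$. We work with $n\ge n_*$ and $\tau\ge\tau_{n_*}$. Define
$$\rho:=\begin{cases}2\sqrt g&\text{if }\sum\gamma_n^2<\infty,\\1&\text{otherwise,}\end{cases}\qquad t(\tau):=\log\Bigl(1+\int_{\tau_{n_*}}^\tau\frac g\rho\Bigr),\qquad\varepsilon:=\dot t=e^{-t}\frac g\rho.$$
The functions $\rho$ and $\varepsilon$ are moderate and nonincreasing, and
$$\varepsilon\le\rho\le1,\qquad g/\rho\to0,\qquad t\to\infty,\qquad\rho\equiv1\ \text{ or }\ \rho^2\lesssim\varepsilon.\tag{4}$$
The divergence of $t$ follows from Lemma 2.3; this is where $\sum\gamma_n^{3/2}=\infty$ is used. For the last assertion, if $\rho=2\sqrt g$, then $\rho e^t\le1+\int_0^\infty g<\infty$ and $\varepsilon=e^{-t}\rho/4$.

A subscript $n$ on a function of time denotes its value at $\tau_n$. Note that $\rho_{n+1}\ge2\sqrt{\gamma_n}$ and $\sum\gamma_n\varepsilon_n=\infty$.

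**Lemma 4.2** (Fast descents under a slow control). For every $\eta\in(0,1]$, there are $a_n,\zeta_n\in\mathbb R^2$ with $\|a_n\|\le1=\|\zeta_n\|$ and
$$\|a_{n+1}-a_n\|\le\eta\gamma_n\varepsilon_n,\qquad\zeta_{n+1}=\frac{\zeta_n-\gamma_na_n}{\mu_n},\qquad\mu_n:=\|\zeta_n-\gamma_na_n\|,$$
having the following property. On each of infinitely many disjoint index intervals, $a_n$ is a fixed unit vector, and the counterclockwise angle $\varphi_n$ from $a_n$ to $\zeta_n$ increases from below $\pi/3$ to above $2\pi/3$, with $\varphi_{n+1}-\varphi_n\asymp\gamma_n\sin\varphi_n$.

*Proof.* Start with $a_{n_*}=0$ and repeat three stages, always respecting the bound on $\|a_{n+1}-a_n\|$.

First, take $a_n=s\zeta_n$ with $s$ increasing from $0$ to $1$ as fast as allowed. This leaves $\zeta_n$ fixed.

Second, rotate $a_n$ clockwise once by a small positive angle, and hold it until $\varphi_n>2\pi/3$. During this stage,
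$$\tan(\varphi_{n+1}-\varphi_n)=\frac{\gamma_n\sin\varphi_n}{1-\gamma_n\cos\varphi_n}.$$

Third, shrink $a_n$ to $0$ as fast as allowed. Each stage is finite because $\sum\gamma_n\varepsilon_n=\sum\gamma_n=\infty$. ∎

Let $a(\tau)$ interpolate the points $(\tau_n,a_n)$ linearly. No implicit constant below depends on $\eta$.

**Lemma 4.3** (Two separating curves). There are bounded $C^2$ curves $x(\tau)\in\mathbb R^{5k}$ and $\theta(\tau)\in\mathbb R^{2k+3}$ with
$$\|\dot x\|+\|\ddot x\|\lesssim\sqrt\varepsilon,\qquad\|\theta\|\lesssim\sqrt{\varepsilon/\rho},\qquad\|\dot\theta\|\asymp\frac{\sqrt\varepsilon}\rho,\qquad\|\ddot\theta\|\lesssim\frac{\sqrt\varepsilon}{\rho^2}.\tag{5}$$
Moreover, for $\tau'=\tau+\Delta$, and with $\varepsilon,\rho$ evaluated at $\tau$,
$$\|x(\tau')-x(\tau)\|^2\gtrsim\varepsilon+\|a(\tau')-a(\tau)\|\qquad(\Delta\ge1),\tag{6}$$
$$\rho\|\theta(\tau')-\theta(\tau)\|^2\gtrsim\varepsilon\min\{\Delta^2/\rho,\Delta\}\qquad(0\le\Delta\le2).\tag{7}$$

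*Proof.* Let $\beta$ be a smooth probability density supported in $[0,1]$. For a continuous curve $q$, put $q^h(\tau):=\int q(\tau+hs)\beta(s)\,ds$. If $q$ has oscillation $\omega$ on $[\tau,\tau+h]$, then $\|q^h(\tau)-q(\tau)\|\le\omega$. The partial derivatives of $q^h(\tau)$ in $(\tau,h)$ of order $j=1,2$ are $O(h^{-j}\omega)$, because the differentiated kernels have integral zero. Below, $\kappa\in(0,1)$ is a small constant.

Let $p:=(c(t),e^{-t},a)$ and $x:=(\Gamma\circ p)^\kappa$. Since $\|\dot p\|\lesssim\varepsilon$, the bounds on $x$ in (5) hold. Also $\|x-\Gamma\circ p\|\le C\sqrt{\kappa\varepsilon}$, with $C$ independent of $\kappa$.

For $\Delta\ge1$ we have $t(\tau')-t(\tau)\gtrsim\varepsilon$. If this difference is at most $\pi$, the component $c(t)$ gives $\|p(\tau')-p(\tau)\|\gtrsim\varepsilon$. Otherwise the component $e^{-t}$ gives the same bound, because $\varepsilon\le e^{-t}$. For small $\kappa$, Fact 2.2 therefore yields $\|x(\tau')-x(\tau)\|^2\gtrsim\|p(\tau')-p(\tau)\|$. This proves (6).

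Next, let $\dot\psi=\kappa/\rho$ and define
$$\Theta(\tau):=\bigl((\Gamma\circ c)^{\kappa\rho(\tau)}(\tau),\ \sqrt{\rho(\tau)}\,c(\psi(\tau)),\ 1\bigr),\qquad b:=\sqrt{\varepsilon/\rho},\qquad\theta:=b\,\Theta.$$
We have $\|\Theta\|\lesssim1$, $\|\dot\Theta\|\lesssim\rho^{-1/2}$ and $\|\ddot\Theta\|\lesssim\rho^{-3/2}$. Since $b$ is moderate, the upper bounds in (5) follow.

If $\rho\le\Delta\le2$ and $\kappa$ is small, the first component gives $\|\Theta(\tau')-\Theta(\tau)\|^2\gtrsim\Delta$. If $\Delta\le\rho$, then $\psi(\tau')-\psi(\tau)$ is comparable to $\kappa\Delta/\rho$ and is at most $\pi/2$. The second component then gives the lower bound $\Delta^2/\rho$, up to a constant. Finally, $b$ is the last coordinate of $\theta$, so
$$b(\tau)\|\Theta(\tau')-\Theta(\tau)\|\le(1+\|\Theta(\tau')\|)\,\|\theta(\tau')-\theta(\tau)\|.$$
This proves (7). Letting $\Delta\to0$ gives the lower bound on $\|\dot\theta\|$. ∎

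We now place these curves on rank-one matrices. For a vector $z$, let
$$Q(z):=\begin{pmatrix}1&z^{\sf T}\\z&zz^{\sf T}\end{pmatrix},\qquad Q^\perp(z):=\begin{pmatrix}\|z\|^2&-z^{\sf T}\\-z&I\end{pmatrix}.$$
The only nonzero singular value of $Q(z)$ is $1+\|z\|^2$. Moreover, $Q^\perp(z)\in\mathcal N(Q(z))$ and $\langle Q^\perp(z),Q(z')\rangle=\|z-z'\|^2$. Define
$$Y:=\operatorname{diag}(Q(x),\rho Q(\theta)),\qquad W:=\operatorname{diag}(Q^\perp(x),Q^\perp(\theta)),\qquad G_n:=\frac{Y_n-Y_{n+1}}{\gamma_n},$$
$$S(n,m):=\langle W_n,Y_m\rangle=\|x_m-x_n\|^2+\rho_m\|\theta_m-\theta_n\|^2,\qquad\delta_n:=S(n+1,n).$$

By (4), $|\dot\rho|+|\ddot\rho|\lesssim\sqrt\varepsilon$. Hence (4) and (5) give, for $\tau'\ge\tau$,
$$\|\dot Y\|\asymp\sqrt\varepsilon,\qquad\|\ddot Y\|\lesssim\frac{\sqrt\varepsilon}\rho,\qquad\|Y(\tau')-Y(\tau)\|\lesssim\|x(\tau')-x(\tau)\|+\sqrt{\varepsilon(\tau)}.\tag{8}$$
The lower bound holds because $\dot\rho$ and $\dot\rho\theta+\rho\dot\theta$ are submatrices of $\dot Y$. The last bound uses $\|\theta\|\lesssim\sqrt\varepsilon$ if $\rho\equiv1$, and $\rho\lesssim\sqrt\varepsilon$ otherwise. Since $\gamma_n/\rho_n\to0$, for large $n$ we obtain
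$$\|G_n\|^2\asymp\varepsilon_n,\qquad\delta_n\asymp\varepsilon_n\gamma_n^2/\rho_n.\tag{9}$$

Let $K\ge1$ be a constant to be chosen later. Define $\ell_{n_*}:=0$ and
$$\ell_{n+1}-\ell_n:=\gamma_n\|G_n\|^2+\tfrac12\langle a_{n+1}-a_n,\zeta_{n+1}\rangle-2K\delta_n.\tag{10}$$
By (9), we can fix $\eta$ so that, for large $n$, the second term is at most a quarter of the first in absolute value. The same holds for the third term when $n\ge N$, where $N$ depends on $K$. Thus
$$\ell_{n+1}-\ell_n\asymp\gamma_n\varepsilon_n\qquad(n\ge N).\tag{11}$$
Here and below, the implicit constants are independent of $K$ and $N$. We enlarge $N$ whenever necessary.

**Lemma 4.4** (Scalar oscillation). There is a constant $c_*\in(0,1)$ such that, for large $N$, there are real sequences $(y_n,u_n,h_n)_{n\ge N}$ with $y_{n+1}=y_n-\gamma_nu_n$,
$$|u_n|\lesssim e^{-t_n/2},\qquad|y_n|\lesssim\gamma_ne^{-t_n/2},\qquad|h_n-\ell_n|\lesssim\varepsilon_n\rho_n,\tag{12}$$
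and
$$h_n+u_n(y_m-y_n)\le h_m\qquad\text{whenever }|\tau_m-\tau_n|\le c_*\rho_{\min\{n,m\}}.\tag{13}$$

*Proof.* Choose $c_*$ so that the stepsizes and $\rho$ vary by less than $1\%$ on every time interval of length $10c_*$.

Divide the indices into cycles, the first of which starts at $N$. A cycle starting at $n_0$ has an *active phase* $[n_0,n_1-1]$ and a *rest phase* $[n_1,n_2]$, and the next cycle starts at $n_2$. Since $\gamma_n/\rho_n\to0$, we can arrange that the time between the endpoints of each phase lies in $[2c_*\rho_{n_0},3c_*\rho_{n_0}]$.

In this cycle, put $\gamma:=\gamma_{n_0}$ and define $\sigma>0$ by $\sigma^2\gamma/4=\ell_{n_2}-\ell_{n_0}$. By (11), $\sigma^2\gamma\asymp\varepsilon_{n_0}\rho_{n_0}$, that is, $\sigma^2\asymp e^{-t_{n_0}}$. Starting from $y_{n_0}=0$, use the following values.

| Index | $u_n$ | $h_n$ |
|---|---|---|
| $n=n_0$ | $-\sigma/2$ | $\ell_{n_0}$ |
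| $n_0<n<n_1-1$ | $\sigma\operatorname{sign}y_n$ | $\ell_{n_0}-\sigma^2\gamma/8+\sigma\lvert y_n\rvert$ |
| $n=n_1-1$ | $y_n/\gamma_n$ | $\ell_{n_0}-\sigma^2\gamma/8+\sigma\lvert y_n\rvert$ |
| $n_1\le n<n_2$ | $0$ | $\ell_{n_2}$ |

For the verification, rescale so that $\sigma=\gamma=1$ and $\ell_{n_0}=0$. Then $\ell_{n_2}=1/4$ and $y_{n_0+1}=1/2$. On $\mathcal I:=[n_0+1,n_1-1]$, the signs of $y_n$ alternate and
$$|y_{n+2}|=|y_n|-(\gamma_n-\gamma_{n+1}).$$
Hence $|y_n|\in[0.49,0.5]$ on $\mathcal I$, and $|y_n|$ is nonincreasing along each parity. In particular, $h_n=|y_n|-1/8\ge0.365$ on $\mathcal I$. On each rest phase, $y_n=0$ and $h_n$ is constant. These facts give (12).

For a pair as in (13), the index interval between $n$ and $m$ contains no whole phase. Pairs within one rest phase give equality. For the other pairs, one index lies in some $\mathcal I$, and we examine the affine function $A_n(y):=h_n+u_n(y-y_n)$.

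- If $n\notin\mathcal I$, then $m\in\mathcal I$, and $n$ lies in the preceding rest phase or in $[n_1,n_2-1]$. Thus $A_n(y)$ is $0$, $-y/2$ or $1/4$, and $A_n(y_m)\le1/4<h_m$.
- If $n\in\mathcal I\setminus\{n_1-1\}$, then $A_n(y_m)\le|y_m|-1/8\le h_m$.
- If $n=n_1-1$, then $m$ lies in $\mathcal I$ or in the following rest phase, and $|u_n|\in[0.49,0.51]$. When $y_my_n>0$, we have $|y_m|\ge|y_n|$, so $A_n(y_m)\le|y_m|-1/8=h_m$. Otherwise $A_n(y_m)\le A_n(0)\le0.13<1/4\le h_m$. ∎

### 4.2 Convex interpolation

For $\zeta\in\mathbb R^2$, let
$$M(\zeta):=\frac12\begin{pmatrix}\zeta^{(1)}&\zeta^{(2)}\\\zeta^{(2)}&-\zeta^{(1)}\end{pmatrix},\qquad Z_n:=\frac12I+M(\zeta_n),\qquad U_n:=M(a_n)+\frac{\mu_n-1}{2\gamma_n}I.$$
Each $Z_n$ is a rank-one orthogonal projector. We have $|\mu_n-1|\le\gamma_n$ and
$$Z_n-\gamma_nU_n=Z_{n+1}+(1-\mu_n)(I-Z_{n+1}),\qquad\langle U_n,Z_m-Z_n\rangle=\tfrac12\langle a_n,\zeta_m-\zeta_n\rangle.$$
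For $n\ge N$, define the bounded sequences
$$X_n:=\operatorname{diag}(Z_n,Y_n,1+y_n),\qquad V_n:=\operatorname{diag}(U_n,G_n-KW_{n+1},u_n),$$
$$f_n:=\tfrac12\langle a_n,\zeta_n\rangle+h_n-\ell_n.$$
The matrices have size $2+(5k+1)+(2k+4)+1=7k+8$.

The next claim says that these data come from a convex function. We deduce the theorem from it before giving its proof.

**Claim 4.5.** If $K$ and then $N$ are sufficiently large, the quantity
$$D(n,m):=f_n+\langle V_n,X_m-X_n\rangle-f_m$$
satisfies $\sup_{n\ge N,\,n\ne m}D(n,m)<0$ for every $m\ge N$.

*Proof of Theorem 4.1.* For $n\ge N$,
$$X_n-\gamma_nV_n=X_{n+1}+\operatorname{diag}\bigl((1-\mu_n)(I-Z_{n+1}),\ K\gamma_nW_{n+1},\ 0\bigr).$$
The last matrix belongs to $\mathcal N(X_{n+1})$ and has norm $O(K\gamma_n)$. For large $n$, the matrix $X_{n+1}$ has rank $4$, and its nonzero singular values are at least $\min\{1/2,\rho_{n+1}\}>\sqrt{2\gamma_n}$. By Fact 2.1 (c), $X_{n+1}$ is the unique proximal point.

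To supply the first iterates, prepend
$$X_{N-1}:=X_N+sI,\qquad V_{N-1}:=sI/\gamma_{N-1},\qquad f_{N-1}:=s^{3/2}.$$
Uniformly in $m\ge N$, as $s\to\infty$ we have
$$D(m,N-1)\le O(s)-s^{3/2},\qquad D(N-1,m)\le O(s^{3/2})-s^2/\gamma_{N-1}.$$
For large $s$, Claim 4.5 therefore extends to the index $N-1$. The proximal step from $X_{N-1}$ gives $X_N$, and the singular values of $X_{N-1}$ are as large as we wish. Repeat this down to the index $1$, and then pad all matrices with zeros to size $d_1\times d_2$.

With a sufficiently large constant $C$, define
$$F(X):=\max\Bigl\{\|X\|-C,\ \sup_n\bigl(f_n+\langle V_n,X-X_n\rangle\bigr)\Bigr\}.$$
This function is convex, coercive and Lipschitz. By Claim 4.5 and the boundedness of $(V_n)$, it equals $f_m+\langle V_m,\cdot-X_m\rangle$ near $X_m$. Hence $(X_n)$ is a run satisfying (a).

On the intervals of Lemma 4.2, the angle $\varphi_n$ crosses $[\pi/3,2\pi/3]$ in bounded time and with vanishing increments. Also, $\dot Y$, $y_n$ and $h_n-\ell_n$ tend to zero. Choose a subsequence of these crossings along which $a_n\to\bar a$ and $Y_n\to\bar Y$. Let $\bar\zeta(\varphi)$ be $\bar a$ rotated by $\varphi$. Then
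$$\bar X(\varphi):=\operatorname{diag}\bigl(\tfrac12I+M(\bar\zeta(\varphi)),\ \bar Y,\ 1\bigr)\qquad(\pi/3<\varphi<2\pi/3)$$
are cluster points, and $F(\bar X(\varphi))=\frac12\cos\varphi$. Since $\operatorname{rank}X_n=4$ eventually, (b) follows. The rank is constant on this smooth arc, so $J$ has a nonzero derivative along it. Thus $0\notin\partial_{\rm F}J(\bar X(\varphi))$, which proves (c). ∎

*Proof of Claim 4.5.* By the definitions,
$$\begin{aligned}D(n,m)={}&\tfrac12\langle a_n-a_m,\zeta_m\rangle+\langle G_n,Y_m-Y_n\rangle\\&+\bigl[\ell_m-\ell_n+h_n+u_n(y_m-y_n)-h_m\bigr]-K\bigl(S(n+1,m)-\delta_n\bigr).\end{aligned}\tag{14}$$
Let $m\ne n$ and $\Delta:=|\tau_m-\tau_n|$. Let $\varepsilon,\rho,\gamma$ denote the values at the index $\min\{n,m\}$, so that $\Delta\ge\gamma$. By (12), monotonicity, and $e^{-t}g=\varepsilon\rho$, the square bracket is always $O(\varepsilon\rho)$.

*Case 1: $\Delta\le c_*\rho$.* Write $\sum_l$ for $\sum_{l=n}^{m-1}$ if $m>n$, and for $-\sum_{l=m}^{n-1}$ if $m<n$. Substituting (10) and (13) into (14) gives
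$$D(n,m)\le\sum_l\gamma_l\langle G_l-G_n,G_l\rangle+\tfrac12\sum_l\langle a_{l+1}-a_l,\zeta_{l+1}-\zeta_m\rangle-KT,$$
where
$$T:=S(n+1,m)-\delta_n+2\sum_l\delta_l.$$
We have $\|G_l-G_n\|\lesssim\sqrt\varepsilon\,\Delta/\rho$ by (8), and $\|\zeta_{l+1}-\zeta_m\|\lesssim\Delta$. Thus the first two sums are $O(\varepsilon\Delta^2/\rho)$. We show that $T\gtrsim\varepsilon\Delta^2/\rho$.

If $m>n$, then (7) and (9) give
$$T\ge S(n+1,m)+\delta_n\gtrsim\frac\varepsilon\rho\bigl((\Delta-\gamma_n)^2+\gamma_n^2\bigr)\gtrsim\frac{\varepsilon\Delta^2}\rho.$$

If $m=n-j$ with $j\ge1$, then $\Delta\asymp j\gamma$. We have $S(n+1,m)\gtrsim j^2\delta_n$, while the subtracted terms are $O(j\delta_n)$. This settles all $j$ above a constant $j_0$.

For $j\le j_0$, use Taylor's formula with (5), $\gamma_n/\rho_n\to0$ and $\gamma_{n+1}/\gamma_n\to1$. Uniformly for $n',m'\in[n-j_0,n+1]$, it gives
$$S(n',m')=(1+o(1))(n'-m')^2\delta_n\qquad(n\to\infty).$$
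Therefore $T=\bigl((j+1)^2-1-2j+o(1)\bigr)\delta_n=(j^2+o(1))\delta_n$, as required.

*Case 2: $c_*\rho<\Delta\le3/2$.* By Lemma 4.2 and (8), the first three terms of (14) are $O(\varepsilon\Delta)$. Since $|\tau_m-\tau_{n+1}|=(1+o(1))\Delta$, (7) gives $S(n+1,m)\gtrsim\varepsilon\Delta$. By (9), $\delta_n=o(\varepsilon\rho)$. Hence $S(n+1,m)-\delta_n\gtrsim\varepsilon\Delta$.

*Case 3: $\Delta>3/2$.* Here $|\tau_m-\tau_{n+1}|\ge1$. By (5), (6) and Lemma 4.2,
$$S(n+1,m)\gtrsim\varepsilon+\|a_m-a_n\|+\|x_m-x_n\|^2.$$
By (8), $|\langle G_n,Y_m-Y_n\rangle|\lesssim\varepsilon+\|x_m-x_n\|^2$. Thus the first three terms of (14) are $O(S(n+1,m))$, while $\delta_n=o(S(n+1,m))$.

None of the implicit constants depends on $K$. For large $K$, the three cases therefore give
$$D(n,m)\le-\varepsilon\min\{\Delta^2/\rho,\ \Delta,\ 1\}.$$
Fix $m$. There are only finitely many $n<m$, and for $n>m$ we have $\varepsilon=\varepsilon_m$, $\rho=\rho_m$ and $\Delta\ge\gamma_m$. The claim follows. ∎

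**Remark 4.6** (Comparison with $\ell_0$). The exponent $3/2$ comes from the curvature of the fixed-rank manifolds. For $\phi=\|\cdot\|_0$, the support of a bounded run with $\gamma_n\to0$ is eventually constant. Then (1) is the ordinary subgradient method on a coordinate subspace. If $F$ is convex and $\sum\gamma_n=\infty$, all cluster points minimize $F$ on that subspace [12, Ch. 2], and so they are local minimizers of $J$. No summability condition is needed.

## 5 A prox-regular problem without stationary cluster points

The stepsizes that are safe for the rank function fail in a stronger sense for other functions in Assumption 1.1.

**Theorem 5.1** (No stationary cluster point). Let $(\gamma_n)$ satisfy Assumption 1.2 and $\sum\gamma_n^{3/2}<\infty$. On $\mathbb R^6$, let $F(z):=\max\{4y,-2y\}$, where $y$ is the fifth coordinate of $z$. There are a function $\phi$ with compact domain satisfying Assumption 1.1 and a run $(z_n)$ such that:

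- (a) $F$ is affine near each $z_n$, and each proximal step is single-valued;
- (b) $\operatorname{dist}(0,\partial_{\rm L}J(\bar z))\ge1/10$ at every cluster point $\bar z$.

*Proof.* **Construction.** By Lemma 2.3, $r(\tau):=(\int_\tau^\infty\sqrt g)^{1/4}$ is finite and decreases strictly to $0$. Since $g$ is moderate, $r^4\gtrsim\sqrt g$. Hence $|\dot r|=\sqrt g/(4r^3)\lesssim r\to0$.

Let $\dot\psi=1/r$, and consider the spiral $\xi:=r\,c(\psi)$. For large $n$,
$$0.9\,|m-n|\gamma_n\le\|\xi_m-\xi_n\|\le1.1\,|m-n|\gamma_n\qquad\text{if }|\tau_m-\tau_n|\le r_n,\tag{15}$$
$$\|\xi_m-\xi_n\|\ge|r_m-r_n|\gtrsim\sqrt{\gamma_n}/r_n^2\qquad\text{if }|\tau_m-\tau_n|>r_n.\tag{16}$$
Indeed, in (15) the chord has length $(1+o(1))\,2r_n\sin(|\tau_m-\tau_n|/(2r_n))$, and the intervening stepsizes are $(1+o(1))\gamma_n$. Inequality (16) follows by integrating $|\dot r|$ over a time $r_n$. It also holds with $\xi_m$ replaced by $0$.

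Let $I_0:=[-1,\pi+1]+2\pi\mathbb Z$. Choose smooth $2\pi$-periodic functions $h$ and $\chi_0$ such that $0\le h\le1/2$, $h^{-1}(0)=I_0$, and $\dot\chi_0=-1$ on $I_0$. Put
$$c_0(s):=(1+h(s))c(s),\qquad c_1(s):=(1-h(s-\pi))c(s),\qquad\chi_1(s):=\chi_0(s-\pi).$$
The closed curves $c_0$ and $c_1$ together cover the unit circle, and they meet only on it. Moreover,
$$\|c_i(s)\|=1\quad\Longrightarrow\quad\dot c_i(s)=\dot c(s)\ \text{ and }\ \dot\chi_i(s)=-1.\tag{17}$$

Let $\nu:=1/10$, and let $N$ be large. For $n\ge N$, define $s_N:=0$, $s_{n+1}:=s_n+\arcsin(\nu\gamma_n)$, and $i_n:=\lfloor s_n/\pi\rfloor\bmod2$. Let $\omega_n$ run periodically through $1,-3,-1$. With $B:=1+3\max|\chi_0|$, set
$$\phi(c_{i_n}(s),\xi_n,\gamma_n\omega_n,0):=\nu\bigl(\chi_{i_n}(s)-\chi_{i_n}(s_n)\bigr)\qquad(n\ge N),$$
$$\phi(c_i(s),0,0,0):=\nu\chi_i(s)-(i+1)B\qquad(i=0,1).$$
Take the smaller value where the two limit curves in the second line meet, and put $\phi:=+\infty$ elsewhere. Denote the $n$-th curve in the first line by $T_n$.

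**Verification of Assumption 1.1.** The domain is compact, and $\phi$ is bounded on it. Each $T_n$ is isolated from the rest of the domain. Near any point $\bar z$ of the domain, $\phi$ is smooth on one smooth curve through $\bar z$, and it exceeds $\phi(\bar z)+1/2$ off that curve.

It follows that $\phi$ is lower semicontinuous. It is also prox-regular: the defining inequality holds on that curve by smoothness, and off it because of the gap. If the curve is a copy of $c_i$ and $\bar z$ has parameter $s$, then
$$\partial_{\rm L}\phi(\bar z)=\{w\mid\langle w,(\dot c_i(s),0,0,0)\rangle=\nu\dot\chi_i(s)\}.\tag{18}$$
This hyperplane depends continuously on $s$. By (17), it is the same for $i=0$ and $i=1$ wherever $c_0(s)=c_1(s)$. Hence $\partial_{\rm L}\phi$ is outer semicontinuous.

**The run.** For $n\ge N$, put $z_n:=(c(s_n),\xi_n,\gamma_n\omega_n,0)\in T_n$. Then
$$z_n-\gamma_n\nabla F(z_n)=(c(s_n),\xi_n,\gamma_n\omega_{n+1},0).$$
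We show that $z_{n+1}$ is the unique minimizer of the corresponding proximal objective. Its value at $z_{n+1}$ tends to $0$. By (16), its values on the limit curves, and on the curves $T_m$ with $|\tau_m-\tau_n|>r_n$, tend uniformly to $+\infty$.

For the remaining $m$, we have $s_m-s_n=o(1)$. Since $\phi$ is bounded, every minimizer on $T_m$ has parameter $s_n+o(1)$. There the objective equals
$$\nu(s_m-s)+\frac{1-\cos(s-s_n)}{\gamma_n}+\frac{\|\xi_m-\xi_n\|^2+(\gamma_m\omega_m-\gamma_n\omega_{n+1})^2}{2\gamma_n}.$$
It is strictly convex in $s$ near $s_n$ and is minimized at $s=s_{n+1}$. At this point the second term is independent of $m$. Omit it, divide by $\gamma_n$, and put $j:=m-n$. By (15), we obtain
$$(1+o(1))\nu^2(j-1)+\tfrac12\kappa_m^2j^2+\tfrac12\bigl(\omega_m-\omega_{n+1}+o(1)\bigr)^2,\qquad\kappa_m\in[0.9,1.1].$$
For $j=1$, this is less than $0.7$. For $j\in\{-1,0\}$, it exceeds $1.5$ because $|\omega_m-\omega_{n+1}|\ge2$. For $|j|\ge2$, it is at least $0.4j^2-0.02(|j|+1)>1.5$. Thus $z_{n+1}$ is the unique proximal point.

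**The first iterates.** Let $e_6$ be the sixth coordinate vector. For $n=N,N-1,\dots,1$, add to the domain the isolated point $z_n':=z_N+R_ne_6$, with value $H_n$.

Take $R_N:=1$. Replacing $z_N$ by $z_N'$ changes the proximal objective on the old domain by a constant, so its minimizer there is still $z_{N+1}$. For $n<N$, the point $z_{n+1}'$ has the largest sixth coordinate in the current domain, by a positive margin. It is therefore the unique proximal point from $z_n'$ in that domain when $R_n$ is large.

After choosing $R_n$, take $H_n$ so large that $z_n'$ is not a minimizer in any step with index at least $n$. This is possible because the minimal values of those steps are bounded. Adding finitely many isolated points preserves Assumption 1.1, and $z_1',\dots,z_N',z_{N+1},\dots$ is a run satisfying (a).

**Cluster points.** Every cluster point has the form $\bar z=(c(s),0,0,0)$. By (17) and (18), every element of $\partial_{\rm L}F(\bar z)+\partial_{\rm L}\phi(\bar z)$ has inner product $-\nu$ with the unit vector $(\dot c(s),0,0,0)$. This proves (b). ∎

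**Remark 5.2** (Separation from variable smoothing). In Theorem 5.1, the Moreau envelopes of $F$ form a smoothing function [8, Exm. 3.6], and $\operatorname{dom}\phi$ is compact. On the same problem, proximal variable smoothing therefore has a stationary cluster point from every initial point in $\operatorname{dom}\phi$ [8, Thm. 5.3].

## 6 Concluding remarks

Under Assumption 1.2, the condition $\sum\gamma_n^{3/2}<\infty$ is necessary and sufficient for all bounded runs of (1), with the rank function on large enough matrices and any convex Lipschitz loss, to have only stationary cluster points. For these same stepsizes, Assumption 1.1 does not guarantee even one stationary cluster point. An extension of [8] to (1) with such stepsizes therefore needs a hypothesis beyond Assumption 1.1, and convexity of the loss does not suffice.

We have not tried to minimize the matrix size in Theorem 4.1, and the threshold may differ for small matrices. The loss in that theorem has infinitely many affine pieces, so the theorem says nothing about semialgebraic losses. We also have not determined whether the failures persist under random initialization.
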